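\documentclass[runningheads,a4paper]{llncs}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\LG}{\mathcal{L}_{\mathcal{G}}}
\newcommand{\tc}{\widehat{\theta}_c}
\newcommand{\td}{\widehat{\theta}_\Delta}
\newcommand{\tl}{\widetilde{\lambda}}
\newcommand{\du}{\,\mathrm{d}u}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{A Short Proof of the Discretization Bound for\\ Space-Time Hawkes Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle
\pagestyle{plain}

\begin{abstract}
Self-exciting event data, such as earthquake catalogues, can be fitted quickly by a parametric space-time Hawkes process once the events are rounded to a grid. According to Siviero, Staerman, Cl\'emen\c{c}on and Moreau, the resulting least squares estimator converges to its continuous counterpart at a rate linear in the stepsize. This paper gives a short and elementary proof of that result. It rests on two observations: 1) the difference of the two losses, as a function of the parameter, has a Lipschitz constant of the order of the stepsize, and 2) one comparison of the losses at the two minimizers then gives both the convergence and the rate. No Koksma--Hlawka inequality is needed, and the discrete loss is never differentiated. We also make explicit the hypotheses that the original statement leaves tacit. One of them, a compactness condition, is necessary for the conclusion, and an example shows that it is not automatic.
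\end{abstract}

\section{Introduction}

In seismology, epidemiology and criminology, an event often makes further events more likely nearby and soon afterwards. Space-time Hawkes processes are a standard model for such data, see \cite{hawkes,reinhart}. Fitting them with general kernels is costly, since the usual criteria involve pairs of events. Rounding the events to a grid reduces this cost, and one must then know how far it moves the estimate.

For temporal processes, Staerman et al.\ \cite{fadin} introduced a discretized least squares estimator and bounded its distance to the continuous one by a multiple of the stepsize. Siviero et al.\ \cite{source} carried the method and the bound over to space and time; see also \cite{conf} for the method. Their Proposition~2 is the theorem considered here. More recent work on binned Hawkes processes addresses other questions, such as the approximation of stationary moments \cite{uda} or long-horizon asymptotics at a fixed stepsize \cite{poignard}. The only argument for the space-time bound known to us is that of \cite{source}, which follows \cite{fadin}. It expands the kernels around each lag, controls the quadrature error by the Koksma--Hlawka inequality of \cite{brandolini}, differentiates the outcome in the parameter, and compares the optimality conditions of the two problems. Two of its steps need further justification: pointwise convergence of the losses does not imply convergence of the minimizers, and an inequality between functions cannot in general be differentiated.

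Here, we replace this chain by a single estimate. First, we write the discrete loss exactly as an integral, so that the two losses can be compared point by point. Second, we make the comparison in the Lipschitz norm with respect to the parameter. This norm is submultiplicative, so the comparison takes no more work than it would with absolute values. Third, we evaluate the losses at the two minimizers. None of these devices is new in itself. The first is the textbook treatment of Riemann sums. The third is the ``basic inequality'' of M-estimation \cite{geer}, and its use with quadratic growth and a Lipschitz perturbation is classical in optimization, see Bonnans and Shapiro \cite[Proposition~4.32]{bs}. Our contribution is to observe that they suffice for the whole theorem. Every step is proved below.

Section~\ref{sec:model} fixes the model and the two estimators. Section~\ref{sec:main} presents the ingredients, states the results and compares their hypotheses with those of \cite{source}. The complete proof is Appendix~\ref{app:proofs}. Appendix~\ref{app:hyp} contains examples, on which the proof does not rely.

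\section{Space-time Hawkes processes - model and estimators}\label{sec:model}

We work in the framework of \cite{source}. The observation window is $Q=\mathcal{S}\times[0,T]$, where $\mathcal{S}\subset\R^2$ is a compact rectangle. The data form a finite set $\cH\subset Q$ of distinct events, split into $D$ types $\cH^1,\dots,\cH^D$. The intensity of type $i$ is modelled as
\[
\lambda_i(u)=\mu_i+\sum_{j=1}^D\sum_{u'\in\cH^j}\alpha_{ij}\,g_{ij}(u-u').
\]
The kernel $g_{ij}$ depends on a parameter $\eta_{ij}$ and vanishes outside the box
\[
B=[-W_{\mathcal X},W_{\mathcal X}]\times[-W_{\mathcal Y},W_{\mathcal Y}]\times(0,W_T],
\]
so that only strictly earlier events contribute. The full parameter $\theta=(\mu_i,\alpha_{ij},\eta_{ij})_{i,j}$ ranges over a set $\Theta\subset\R^p$ and is usually omitted from the notation. The continuous estimator $\tc$ minimizes over $\Theta$ the loss
\[
\cL=\sum_{i=1}^D\Big(\int_Q\lambda_i(u)^2\du-2\sum_{u\in\cH^i}\lambda_i(u)\Big).
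\]

Let $\mathcal G$ be a regular grid on $Q$, including its corners, with stepsizes $\Delta=(\Delta_{\mathcal X},\Delta_{\mathcal Y},\Delta_T)$, and put
\[
h=\|\Delta\|_2=\max\{\|\Delta\|_2,\|\Delta\|_\infty\}.
\]
The half-open cells with sides $\Delta$ centred at the nodes tile a box $Q_\Delta$, which extends $Q$ by half a step on each side. For $u\in Q_\Delta$, let $\tilde u$ be the centre of the cell containing $u$, and set
\[
\tl_i(u)=\mu_i+\sum_{j=1}^D\sum_{u'\in\cH^j}\alpha_{ij}\,g_{ij}(\tilde u-\tilde u').
\]
At the nodes, this is the discretized intensity of \cite[Appendix~A.2]{source}. The discrete estimator $\td$ minimizes over $\Theta$ the loss
\[
\LG=\sum_{i=1}^D\Big(\Delta_{\mathcal X}\Delta_{\mathcal Y}\Delta_T\sum_{v\in\mathcal G}\tl_i(v)^2-2\sum_{u\in\cH^i}\tl_i(u)\Big).
\]
As in \cite{source}, the data are held fixed while the grid is refined, and constants may depend on them. Limits are taken along an arbitrary sequence of grids with $h\to0$. No relation between the three stepsizes is required.

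\section{A short route to the linear rate}\label{sec:main}

\subsection{The argument - Main ingredients}

\paragraph{Integral writing.}
Since $\tl_i$ is constant on each cell, the first term of $\LG$ equals $\int_{Q_\Delta}\tl_i^2\du$. Hence
\begin{equation}\label{eq:diff}
\LG-\cL=\sum_{i=1}^D\Big(\int_{Q_\Delta\setminus Q}\tl_i^2\du
+\int_Q(\tl_i+\lambda_i)(\tl_i-\lambda_i)\du
-2\sum_{u\in\cH^i}(\tl_i-\lambda_i)(u)\Big).
\end{equation}

\paragraph{A norm in the parameter.}
For a compact set $K\subset\Theta$ and a real function $f$ of $\theta$, let
\[
\|f\|_K=\sup_{\theta\in K}|f(\theta)|
+\sup_{\theta\neq\theta'\in K}\frac{|f(\theta)-f(\theta')|}{\|\theta-\theta'\|_2}.
\]
Like an absolute value, this norm satisfies $\|f_1f_2\|_K\le\|f_1\|_K\|f_2\|_K$, and $\|\int f_u\du\|_K\le\int m(u)\du$ whenever $\|f_u\|_K\le m(u)$ for all $u$. We apply it to $g_{ij}(z)$, $\lambda_i(u)$ and $\tl_i(u)$, with the space-time argument held fixed.

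\paragraph{Piecewise smooth kernels.}
Truncated kernels jump at the edge of their support. We therefore fix a compact exceptional set $\Sigma\subset\R^3$ whose $r$-neighbourhood has volume $O(r)$ as $r\to0$. The main example is $\Sigma=\partial B$. Let $d(z)=\min\{1,\dist(z,\Sigma)\}$, with $d=1$ if $\Sigma$ is empty.

\begin{assumption}\label{ass}
The kernels are differentiable in $z$ outside $\Sigma$. For each compact $K\subset\Theta$, there are $M<\infty$ and $\beta\in[0,1)$ such that, for all $i,j$ and $k=1,2,3$,
\[
\|g_{ij}(z)\|_K\le M\quad(z\in\R^3),\qquad
\|\partial_{z_k}g_{ij}(z)\|_K\le M\,d(z)^{-\beta}\quad(z\notin\Sigma).
\]
\end{assumption}

The case $\beta=0$ contains all kernels that are $C^2$ in $(z,\theta)$ on $B$, up to its boundary. This is the kind of regularity used tacitly in \cite{source}, where the kernels are expanded with a quadratic remainder and the constant involves $\nabla_\theta\nabla_z g_{ij}$. We allow $\beta>0$ to include also the Kumaraswamy kernel of their experiments, see Appendix~\ref{app:hyp}.

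We call $\cH$ \emph{generic} if $u-u'\notin\Sigma$ for all distinct $u,u'\in\cH$. A realization of a Hawkes process is almost surely generic. Indeed, $\Sigma$ has volume zero, and given their number and types the events have a joint Lebesgue density, proportional to the likelihood \cite[Section~7.3]{daley}. For kernels that are smooth on all of $\R^3$, one takes $\Sigma=\emptyset$ and every $\cH$ is generic.

\subsection{On the discretization bias - statements}

We begin with the effect of the grid on the loss.

\begin{proposition}\label{prop:loss}
Let Assumption~\ref{ass} hold, let $\cH$ be generic and let $K\subset\Theta$ be compact. Then $\cL$ is continuous on $K$, and there is a constant $C_K$ such that every grid with $h<1/2$ satisfies
\[
\|\LG-\cL\|_K\le C_K\,h.
\]
\end{proposition}

The proof, in Appendix~\ref{app:loss}, bounds the three terms of \eqref{eq:diff} using only the mean value theorem. We turn to the estimators, that is, to Proposition~2 of \cite{source}.

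\begin{proposition}\label{prop:main}
Let Assumption~\ref{ass} hold and let $\cH$ be generic, as it is almost surely. Suppose that $\cL$ has a unique minimizer $\tc$, and let $\td$ be minimizers of $\LG$.
\begin{enumerate}
\item[(i)] We have $\td\to\tc$ if and only if the $\td$ stay in a compact subset of $\Theta$. In particular, convergence always holds when $\Theta$ is compact.
\item[(ii)] In that case, suppose further that $\tc$ is interior to $\Theta$ or that $\Theta$ is convex, that $\cL$ is $C^2$ near $\tc$, and that $\nabla^2\cL(\tc)$ has smallest eigenvalue $\varepsilon>0$. Then, for all fine enough grids of the sequence,
\[
\|\td-\tc\|_2\le\frac{\max\{\|\Delta\|_2,\|\Delta\|_\infty\}}{\varepsilon}\;\omega,
\qquad \omega=4C_K,
\]
where $K\subset\Theta$ is any compact set containing the estimators.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:main}. The conclusions are those of \cite{source}, with a constant $\omega$ in the role of their $O(1)$ factor. We use neither the uniqueness of $\td$ nor their assumption that the grid separates the events. The condition on the position of $\tc$ covers the interior case, in which they work when they write $\nabla\cL(\tc)=0$.

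The compactness condition does not appear in \cite{source}, where $\Theta$ is left unspecified. By (i), it excludes no case in which the conclusion is true. Nor can it be omitted: Appendix~\ref{app:hyp} gives a model and a sequence of grids for which all minimizers are unique and the Hessian is positive definite, yet $\td$ diverges.

\begin{remark}
For (i), continuity of the kernels in $\theta$ is enough, with the supremum norm on $K$ in place of $\|\cdot\|_K$ in Assumption~\ref{ass}. The proofs are the same, except that $\cL$ is then continuous by dominated convergence and the last member of \eqref{eq:basic} below becomes $2C_Kh$.
\end{remark}

\section{Conclusion and open directions}

The linear rate for the discretized estimator follows from one fact: rounding changes the least squares loss by $O(h)$ in the Lipschitz norm of the parameter. The argument does not use separability of the kernels, and it reads the same in any dimension, including the temporal setting of \cite{fadin}. Like the original result, it concerns a fixed realization and the exact discrete loss. It says nothing about the approximate precomputations of \cite{source}, or about a window that grows as the grid is refined.

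\begin{thebibliography}{11}

\bibitem{bs}
Bonnans, J.F., Shapiro, A.: \emph{Perturbation Analysis of Optimization Problems}. Springer (2000)

\bibitem{brandolini}
Brandolini, L., Colzani, L., Gigante, G., Travaglini, G.: On the Koksma--Hlawka inequality. \emph{Journal of Complexity} 29(2), 158--172 (2013)

\bibitem{daley}
Daley, D.J., Vere-Jones, D.: \emph{An Introduction to the Theory of Point Processes, Volume I}. 2nd edn. Springer (2003)

\bibitem{geer}
van de Geer, S.: \emph{Empirical Processes in M-Estimation}. Cambridge University Press (2000)

\bibitem{hawkes}
Hawkes, A.G.: Point spectra of some mutually exciting point processes. \emph{Journal of the Royal Statistical Society, Series B} 33(3), 438--443 (1971)

\bibitem{poignard}
Poignard, B., Potiron, Y.: Parametric estimation of Hawkes processes based on ordinary least squares. arXiv:2609.03696 (2026)

\bibitem{reinhart}
Reinhart, A.: A review of self-exciting spatio-temporal point processes and their applications. \emph{Statistical Science} 33(3), 299--318 (2018)

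\bibitem{source}
Siviero, E., Staerman, G., Cl\'emen\c{c}on, S., Moreau, T.: Flexible parametric inference for space-time Hawkes processes. arXiv:2406.06849 (2024)

\bibitem{conf}
Siviero, E., Staerman, G., Cl\'emen\c{c}on, S., Moreau, T.: Numerically efficient parametric inference for learning space-time Hawkes processes. Conference paper, IEEE (2025)

\bibitem{fadin}
Staerman, G., Allain, C., Gramfort, A., Moreau, T.: FaDIn: Fast discretized inference for Hawkes processes with general parametric kernels. In: \emph{International Conference on Machine Learning}, PMLR 202, 32575--32597 (2023)

\bibitem{uda}
Uda, T., Koyama, S.: Spatio-temporal coarse-grained Hawkes processes. arXiv:2610.01151 (2026)

\end{thebibliography}

\appendix

\section{Technical details}\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:loss}}\label{app:loss}

Below, $C$ denotes constants that depend neither on the grid nor on the space-time argument. By Assumption~\ref{ass}, $\|\lambda_i(u)\|_K\le C$ and $\|\tl_i(u)\|_K\le C$. In particular $\|\cL\|_K<\infty$, so $\cL$ is continuous on $K$.

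Whenever $\|z'-z\|_2\le h$, we have
\[
\|g_{ij}(z')-g_{ij}(z)\|_K\le C\,e(z),\qquad
e(z)=\begin{cases}1&\text{if } d(z)\le2h,\\ h\,d(z)^{-\beta}&\text{otherwise.}\end{cases}
\]
The first case is the triangle inequality. In the second, $d\ge d(z)/2$ on the segment $[z,z']$, and we apply the mean value theorem to $g_{ij}(\cdot\,;\theta)$ and to $g_{ij}(\cdot\,;\theta)-g_{ij}(\cdot\,;\theta')$. Now rounding moves each point by at most $h/2$. It thus moves a lag $u-u'$ by at most $h$, and not at all if $u=u'$. Therefore
\begin{equation}\label{eq:point}
\|\tl_i(u)-\lambda_i(u)\|_K\le C\sum_{u'\in\cH,\ u'\neq u}e(u-u'),\qquad u\in Q.
\end{equation}
Each of the three terms of \eqref{eq:diff} then has norm $O(h)$. For the first, this is because $\vol(Q_\Delta\setminus Q)=O(h)$. For the second, use \eqref{eq:point} and
\[
\int_Q e(u-u')\du\le\vol\{d\le2h\}+h\int_Q d(u-u')^{-\beta}\du=O(h).
\]
The last integral is finite, since the shell $\{2^{-n-1}<d\le2^{-n}\}$ contributes $O(2^{-n(1-\beta)})$ to it. For the third, use \eqref{eq:point} and $e\le2h/d$, noting that $d>0$ at the finitely many lags between distinct events. \qed

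\subsection{Proof of Proposition~\ref{prop:main}}\label{app:main}

A convergent sequence together with its limit is compact, which gives the ``only if'' part of (i). Conversely, let a compact $K\subset\Theta$ contain $\tc$ and the $\td$. Put $R=\LG-\cL$ and $r=\|\td-\tc\|_2$. Since $\LG(\td)\le\LG(\tc)$, Proposition~\ref{prop:loss} gives, for $h<1/2$,
\begin{equation}\label{eq:basic}
0\le\cL(\td)-\cL(\tc)\le R(\tc)-R(\td)\le C_K\,h\,r.
\end{equation}

(i) As $r$ is bounded, the right-hand side tends to $0$. By continuity of $\cL$ on $K$, every cluster point of $\td$ minimizes $\cL$, and so equals $\tc$. Since $K$ is compact, $\td\to\tc$.

(ii) For fine grids, the segment $[\tc,\td]$ lies in $\Theta$, so $\nabla\cL(\tc)\cdot(\td-\tc)\ge0$ by minimality of $\tc$. Since $r\to0$, Taylor's formula gives $\cL(\td)-\cL(\tc)\ge(\varepsilon/2-o(1))\,r^2$. By \eqref{eq:basic}, eventually $\varepsilon r^2/4\le C_Khr$, that is, $r\le4C_Kh/\varepsilon$. \qed

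\section{Additional examples}\label{app:hyp}

\paragraph{Truncated smooth kernels.}
Let $f$ be $C^1$ on an open set containing the closed $\delta$-neighbourhood $K'$ of $K$. Then $\|f\|_K\le C\sup_{K'}(|f|+\|\nabla_\theta f\|_2)$. Indeed, the difference quotient is at most $\sup_{K'}\|\nabla_\theta f\|_2$ for pairs within distance $\delta$, and at most $2\sup_K|f|/\delta$ for the others. Hence Assumption~\ref{ass} holds with $\Sigma=\partial B$ and $\beta=0$ whenever $g_{ij}=G_{ij}\mathbf 1_B$, with $G_{ij}$ of class $C^2$ on $\overline B\times U$ for an open set $U\supset\Theta$. This covers the truncated Gaussian, exponential and inverse power law kernels of \cite{source}.

\paragraph{The Kumaraswamy kernel.}
Take a spatial factor as above, $W_T=1$, and the temporal factor $f(t)=ab\,t^{a-1}(1-t^a)^{b-1}$ with $a,b>1$. On a compact set of parameters, $a,b\ge1+\gamma$ for some $\gamma\in(0,1]$. Let $s=\min\{t,1-t\}$. Using $1-t\le1-t^a\le a(1-t)$, direct differentiation gives
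\[
f=O(s^\gamma),\quad \nabla_{a,b}\log f=O(|\log s|),\quad
\partial_t\log f=O(1/s),\quad \nabla_{a,b}\,\partial_t\log f=O(1/s).
\]
Thus $\|f(t)\|_K=O(1)$ and $\|f'(t)\|_K=O(s^{\gamma-1}|\log s|)$. Since $d\le s$ in $B$, Assumption~\ref{ass} holds with $\beta=1-\gamma/2$.

\paragraph{Divergence without compactness.}
The idea is to let an oscillating kernel hide half of its mass between the nodes. Take $D=1$, $Q=[-2,2]^2\times[0,8]$ and $\theta=(\mu,\alpha,\eta)\in\Theta=(0,\infty)\times(0,1)\times\R$. Let $\rho\ge0$ be a smooth function on $\R$ vanishing exactly at the primes. Let $k_\eta$ be the probability density on $(0,1]$ proportional to $\exp(\eta t)\,(\rho(\eta)+\sin^2(\pi\eta t))$, extended by zero, and set
\[
g(x,y,t)=\tfrac12\,\mathbf 1_{[-1/2,1/2]^2}(x,y)\,\big(\mathbf 1_{(1,2]}(t)+k_\eta(t-4)\big).
\]
This probability density is smooth on each of two boxes, so it satisfies Assumption~\ref{ass} with $\Sigma$ the union of their boundaries. Suppose that there are exactly two events, with
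\[
u\in(-1,1)^2\times(0,1),\qquad u'-u\in(-\tfrac12,\tfrac12)^2\times(1,2).
\]
Such configurations are generic and occur with positive probability. The translates $g(\cdot-u)$ and $g(\cdot-u')$ have disjoint supports inside $Q$, and $g(u'-u)=1/2$. Hence
\[
\cL=128\mu^2+4\mu\alpha+\alpha^2-4\mu-\alpha+\tfrac12\alpha^2q(\eta),
\qquad q(\eta)=\int_0^1(k_\eta(t)-1)^2\,\mathrm dt.
\]
For $\eta\ne0$, the analytic function defining $k_\eta$ is multiplied by $\exp(1)$ under $t\mapsto t+1/\eta$. It is therefore not constant, and $q(\eta)>0$. Moreover $k_\eta(t)=1+\eta(t-\frac12)+O(\eta^2)$, so $q(\eta)=\eta^2/12+O(\eta^3)$. It follows that $\cL$ has the unique minimizer $\tc=(1/124,\,15/31,\,0)$, with a positive definite Hessian.

Now take $\Delta=(1/n,1/n,1/n)$, with $n$ a large prime. The rounded events satisfy the same open conditions as $u$ and $u'$. Each of $[-\frac12,\frac12]$ and $(1,2]$ contains exactly $n$ multiples of $1/n$. Dropping the nonnegative terms that involve $k_\eta$, we obtain
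\[
\LG\ge V\mu^2+2\mu\alpha+\tfrac12\alpha^2-4\mu-\alpha,\qquad V=\vol Q_\Delta>128.
\]
Equality holds if and only if $k_\eta$ vanishes at $1/n,2/n,\dots,1$. This means that $\eta$ is both a prime and a multiple of $n$, that is, $\eta=n$. Minimizing the strictly convex right-hand side shows that $\LG$ has the unique minimizer
\[
\td=\Big(\frac1{V-2},\ 1-\frac2{V-2},\ n\Big).
\]
Along these grids $\td$ is unbounded, and its second coordinate tends to $62/63$ rather than to $15/31$.

\end{document}
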